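# State Dependence from a Single Cross-Section with an Endogenous Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that state dependence can be separated from unobserved heterogeneity without panel data when agents choose friends on past behavior and friendships persist. Links are conditionally independent, and their probability is an unknown continuous function of latent characteristics and past binary outcomes. Suppose that past agreement raises this probability, that recent dates matter more, and that successive outcomes are positively correlated. Suppose also that the latent space is compact and connected, that histories have full support, and that degrees grow faster than $\log n$. Then one wave of links and outcomes recovers any fixed number of past outcomes of every agent, with probability approaching one. If the network's memory is unbounded, then under recurrence, overlap and latent homophily the same wave identifies the distribution of individual state dependence. The response function may be specific to each agent, and a latent confounder may move idiosyncratically and react to past choices. For heterogeneous Markov chains with additive links, a finite-rank latent term and polynomially growing degrees, average state dependence is root-$n$ estimable if ties are persistent enough. It is not uniformly root-$n$ estimable if ties are too short-lived.

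*Keywords:* State dependence, unobserved heterogeneity, social networks, persistent links, initial conditions, nonparametric identification.

*JEL Classification:* C14, C21, C25, D85.

## 1 Introduction

A survey that visits a school once learns who smokes and who is friends with whom. It seems to say nothing about whether smoking is a habit. A habit is an effect of last year's choice on this year's, and since Heckman (1981) such state dependence has been separated from unobserved heterogeneity by following the same people over time. Even a panel needs restrictions. When each person has her own transition probabilities, no fixed number of waves guarantees that the average effect is identified.

Gueyap Kounga (2026) brings network data to this problem. In that paper a latent index moves over time and affects both choices and friendships, and matching on network types removes its movement. The method needs four dates, logistic errors and strict exogeneity. The movement must also be common within types and followed by a stable wave. Links depend on lagged outcomes, which the method handles by stratification, and they are redrawn at every wave.

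This paper uses the dependence of links on past outcomes as the source of identification. If smokers befriend smokers and friendships last, then today's network contains ties formed at many past dates, each under the behavior of its date. A student who smoked three years ago has slightly more friends who also smoked three years ago. The difficulty is that the researcher observes nobody's past, does not know the link rule, and faces latent characteristics that shape the same ties. There are three results.

1. **One network determines the outcome history** (Theorems 1 and 3). The link rule needs no functional form. The main conditions are that past agreement favors a link, recent dates matter more, the latent space is connected, histories have full support, and successive outcomes are positively correlated. When degrees grow faster than $\log n$, a polynomial-time procedure recovers any fixed number of remembered lags for all agents, with probability approaching one.

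2. **One wave identifies individual state dependence** (Theorem 2). Suppose that memory is unbounded, individual histories recur, and links reveal the time-varying confounder. Then an agent's network type determines her true choice probability, including the part due to fixed effects that never enter the link rule. With overlap and latent homophily, one wave identifies the distribution of individual effects of the lagged outcome. Logistic errors, strict exogeneity, common movement and a stable wave are all unnecessary.

3. **The persistence of ties governs precision** (Theorem 4). For heterogeneous Markov chains, average state dependence is estimable at a rate polynomial in the degree, under regularity conditions on the link rule. With additive links, a finite-rank latent term, polynomially growing degrees and sufficiently persistent ties, the estimator is asymptotically equivalent to the infeasible mean of the true individual effects. If ties are too short-lived, no estimator attains the root-$n$ rate uniformly.

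The identification argument is geometric. Latent characteristics vary continuously and outcomes do not, so the space of network types has one connected component for each outcome history. Two components differ at exactly one date when no third component is more attracted to each of them than they are to each other. Such a pair then reveals everyone's outcome at that date.

The results have limits. Outcomes cannot depend on realized links, so peer effects through friends are excluded. The number of recovered lags grows only logarithmically with the degree, so the theory does not apply to small networks with a few nominations per student. With a time-varying confounder, the paper proves identification of state dependence but gives no rate. It contains no simulations or application.

Section 2 discusses related work and Section 3 sets out the model. Sections 4, 5 and 6 treat identification, estimation and asymptotics. Section 7 concludes. The longer proofs are in Appendix A.

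## 2 Literature Review

The first related literature concerns dynamic binary choice. The fixed-effects logit is identified from four dates under support conditions (Honoré and Kyriazidou, 2000; Honoré and Weidner, 2025), and Dobronyi et al. (2026) characterize its identified set. Without logistic errors or with richer heterogeneity, short panels generally give bounds (Honoré and Tamer, 2006; Torgovitsky, 2019) or need restrictions such as a limited number of types (Browning and Carro, 2014). Hu and Shum (2012) identify Markov models with a time-varying latent state from several waves under completeness conditions. All of these papers observe each agent repeatedly.

The second literature uses networks to control for unobservables. Auerbach (2022) matches agents with the same linking probabilities and assumes that they share the unobserved term in the outcome equation. Gueyap Kounga (2026), the starting point of this paper, weakens equal levels to equal changes so as to allow a fixed effect outside the link rule. Theorem 2(a) gives conditions under which matching equalizes choice probabilities even with such an effect. Dano, Graham and Sbai Sassi (2026) and Gao and Niu (2026) study state dependence in the links themselves, using several network waves.

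The third literature concerns latent structure in networks, and it contains the closest antecedent of the idea used here. Barucca et al. (2018) show, in a parametric block model with persistent links, that communities inferred from one snapshot can be closer to an earlier partition than to the current one. They estimate persistence from a sequence of snapshots. Here the successive past states are recovered and dated from one snapshot, with an unknown link rule and continuous latent heterogeneity.

Several tools are borrowed:

- The criterion in Theorem 1(b) is that of the relative neighborhood graph (Toussaint, 1980). Recovering a coordinate of a hypercube from one edge follows Djoković (1973).
- Learning a conditional probability from recurrences in the infinite past goes back to Ornstein (1978).
- The first estimation step combines spectral thresholding (Chatterjee, 2015) with neighborhood smoothing (Zhang, Levina and Zhu, 2017).
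- Section 5.2 searches for sign vectors in the range of a matrix, as in binary matrix factorization (Slawski, Hein and Lutsik, 2013; Kueng and Tropp, 2021).

## 3 Model

### 3.1 Histories and Links

A survey of $n$ agents takes place at date $0$. It records an undirected adjacency matrix $D$ and, for each agent, a vector $O_i$ that contains the current outcome $y_{i0}\in\{0,1\}$.

The network remembers $J\in\{1,2,\dots,\infty\}$ periods, and lags $k$ range over the positive integers up to $J$. Agent $i$'s unobserved *history* is $h_i=(\omega_i,z_i)$. Here $z_{ik}=y_{i,-k}$ is her outcome at lag $k$, and $\omega_i\in\Omega$ is her whole path of latent characteristics. Let $H$ be the space of histories with the product topology. Write $h^{(k)}$ for $h$ with the outcome at lag $k$ reversed.

**Assumption 1 (Sampling).**

(i) The pairs $(h_i,O_i)$ are i.i.d. The space $\Omega$ is a compact connected metric space, and the law $G$ of $h_i$ has full support on $H$.

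(ii) Given all $(h_i,O_i)$, the links $D_{ij}$, $i<j$, are independent Bernoulli variables with means $q_nP(h_i,h_j)$. The function $P:H\times H\to[0,1]$ is unknown, symmetric and continuous.

(iii) The scale $q_n\in(0,1]$ is known, and $\nu:=\{\log n/(nq_n)\}^{1/2}\to0$.

**Assumption 2 (Memory).** For every lag $k$:

(i) (Homophily on behavior.) If $z_k\ne z'_k$, then $P(h,h'^{(k)})>P(h,h')$.

(ii) (Recency.) The number $\bar P_k=\max\{P(h,h'):z_k\neq z'_k\}$ is strictly increasing in $k$.

(iii) (Raw persistence.) $\operatorname{Cov}(y_{i,1-k},y_{i,-k})>0$.

Part (ii) says that an old disagreement is a smaller obstacle to friendship than a recent one. Part (iii) only determines which of two groups is called the smokers. The correlation may be due entirely to heterogeneity. Connectedness cannot simply be dropped, because a past outcome could then be relabeled as a binary latent trait.

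**Example 1 (Links redrawn at each wave).** The link rule of Gueyap Kounga (2026) has $J=1$, $q_n=1$, $\Omega=[0,1]$ and $P(h,h')=f(\omega,\omega';z_1,z_1')$. Assumption 2(ii) is vacuous.

**Example 2 (Persistent ties).** Let $\omega=(u,(v_t)_{t\le0})\in U\times V^{\mathbb N}$, where $u$ is permanent and $v_t$ moves. The spaces $U$ and $V$ are compact and connected, and either may be a single point. The state at date $t$ is $S_t=(u,v_t,y_{t-1})$.

Each dyad is in contact with probability $q_n$. At each date, a dyad in contact forms a missing link with probability $f(S_{it},S_{jt})$ and keeps an existing link with probability $g(S_{it},S_{jt})$. All these draws use independent shocks. The functions $f$ and $g$ are continuous and symmetric, with $0<g-f<1$. Both increase strictly when the partner's lagged outcome is changed to agree with the agent's. Then $J=\infty$, and Assumptions 1(ii) and 2(i)–(ii) hold (Appendix A.1).

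### 3.2 Outcomes

Recovering histories requires no outcome equation. To define state dependence, let $J=\infty$ and $\omega_i=(u_i,(v_{it})_{t\le0})$, with $v_{it}$ in a compact metric space $V$. Let
$$
y_{it}=\mathbf 1\{\varepsilon_{it}\le p_i(x_{it})\},\qquad x_{it}=(v_{it},y_{i,t-1},v_{i,t-1},y_{i,t-2},\dots).
$$
The response function $p_i$ is a random continuous function with values in $(0,1)$. It is an infinite-dimensional fixed effect. The variable $v_{it}$ is a time-varying confounder. Its dynamics may depend on $p_i$ and on past outcomes.

For $y\in\{0,1\}$, let $h_i^y$ and $x_{i0}^y$ be $h_i$ and $x_{i0}$ with $y_{i,-1}$ set to $y$. Define
$$
p_i^y=p_i(x_{i0}^y),\qquad \Delta_i=p_i^1-p_i^0,\qquad \Delta=\mathbb E\Delta_i .
$$
Thus $\Delta_i$ is the effect of agent $i$'s last outcome on her current choice probability, with her characteristics and earlier outcomes held fixed.

## 4 Identification

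A feature is *identified* if it is the same in any two structures that satisfy the stated assumptions and generate the same law of the data for every $n$.

### 4.1 Identification of the Outcome History

The *network type* of a history $h$ is the function $P(h,\cdot)$. Types are compared through
$$
d(h,\tilde h)=\max_{h'}|P(h,h')-P(\tilde h,h')| .
$$
Define the margin of the first $L$ lags and the influence of the remaining lags by
$$
m_L=\min_{k\le L}\min_{h,h'}|P(h,h'^{(k)})-P(h,h')|,
$$
$$
t_L=\max\{d((\omega,z),(\omega,\tilde z)):z_k=\tilde z_k\text{ for all }k\le L\}.
$$
By compactness, $m_L>0$ and $t_L\to0$ as $L\to J$. Finally, let
$$
M(z,z')=\max_{\omega,\omega'}P\big((\omega,z),(\omega',z')\big).
$$

**Theorem 1 (Outcome history).** *Suppose Assumptions 1 and 2 hold.*

*(a) The network type determines $z$. The connected components of the space of types are the sets $\{P((\omega,z),\cdot):\omega\in\Omega\}$, one for each $z$.*

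*(b) Two distinct sequences $z$ and $z'$ differ at exactly one lag if and only if no $z''$ satisfies*
$$
\min\{M(z'',z),M(z'',z')\}>M(z,z'). \tag{1}
$$
*If that lag is $k$, then $M(z'',z)>M(z'',z')$ exactly when $z''_k=z_k$.*

*(c) The joint distribution of $(O_i,z_i)$ is identified.*

*Proof.* (a) Let $h$ and $\tilde h$ have different outcomes at a lag $k\le L$. Reversing a partner's outcome at that lag raises one of the two link probabilities by at least $m_L$ and lowers the other by at least $m_L$. Hence
$$
d(h,\tilde h)\ge m_L. \tag{2}
$$
So each $z_k$ is a continuous function of the type and is constant on components. Each stated set is connected, being a continuous image of $\Omega$.

(b) Maximizing over $(\omega,\omega')$ preserves Assumption 2(i). Changing a lag $k\le L$ of one argument of $M$ to agree with the other argument therefore raises $M$ by at least $m_L$. By continuity, these gains accumulate over infinitely many changes.

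Suppose $z$ and $z'$ differ only at $k$, and let $z''_k=z_k$. Then $z$ is obtained from $z''$ by changes toward $z'$, so $M(z'',z')\le M(z,z')$ and (1) fails. The case $z''_k=z'_k$ is symmetric. The last claim of (b) is the monotonicity just stated.

Suppose instead that $z$ and $z'$ differ at two lags $k,k'\le L$. Let $z''$ be $z$ with lag $k$ reversed. It is obtained from $z$ by one change toward $z'$. It is also obtained from $z'$ by changes toward $z$, one of them at $k'$. Hence
$$
\min\{M(z'',z),M(z'',z')\}\ge M(z,z')+m_L. \tag{3}
$$

(c) Fix two observationally equivalent structures and a lag $K$. Theorem 3(a), whose proof uses only (a) and (b), provides one statistic that equals $(z_{11},\dots,z_{1K})$ with probability approaching one under both. The two laws of $(O_1,z_{11},\dots,z_{1K})$ therefore coincide. ∎

The value $M(z,z')$ is the largest link probability between two components. It can be computed without knowing which histories they represent. Part (b) then gives one split of the population per lag. Recency dates the splits, and raw persistence labels their two sides.

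### 4.2 Identification of State Dependence

**Assumption 3 (Outcome process).** The model of Section 3.2 holds, and:

(i) Each $\varepsilon_{it}$ is uniform on $(0,1)$ and independent of $(p_i,u_i,x_{it})$.

(ii) (Recurrence.) Almost surely, every neighborhood of $x_{i0}$ contains $x_{it}$ for infinitely many $t<0$.

(iii) Histories with the same network type have the same path $(v_t)$.

Part (i) permits feedback from outcomes to later characteristics. Part (ii) holds for every stationary process, ergodic or not, by the Poincaré recurrence theorem. Part (iii) concerns only the time-varying confounder and is vacuous when $V$ is a point. Nothing requires $p_i$ to enter the link rule.

Two further conditions are used for the single-wave result.

- *Overlap* means that $0<\Pr(y_{i,-1}=1\mid p_i,\omega_i,(y_{i,-k})_{k\ge2})<1$ almost surely.
- *Latent homophily* means that $\omega'=\omega$ is the unique maximizer of $P((\omega,z),(\omega',z'))$, for all $\omega,z,z'$.

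Latent homophily implies Assumption 3(iii). In Example 2, it holds if $f$ and $g$ are maximized over the partner's latent state only at the agent's own.

**Theorem 2 (State dependence).** *Suppose Assumptions 1–3 hold. Let $e(h)$ be the probability that $y_{i0}=1$ given that the network type is $P(h,\cdot)$.*

*(a) Almost surely, $e(h_i)=p_i(x_{i0})$.*

*(b) Suppose overlap holds, and either $V$ is a point or latent homophily holds. Then $p_i^y=e(h_i^y)$ almost surely. The joint distribution of $(p_i^0,p_i^1)$ is identified from the network and outcomes at date $0$.*

*(c) Let $Y_i(0),Y_i(1)$ be bounded potential values of a later outcome when $y_{i0}$ is set to $0$ or $1$. Suppose that $O_i$ contains $Y_i=Y_i(y_{i0})$ and that $\varepsilon_{i0}$ is independent of $(p_i,h_i,Y_i(0),Y_i(1))$. Then, without the conditions of (b), the total effect is identified by*
$$
\mathbb E[Y_i(1)-Y_i(0)]=\mathbb E\left[\frac{Y_iy_{i0}}{e(h_i)}-\frac{Y_i(1-y_{i0})}{1-e(h_i)}\right].
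$$

The proof is in Appendix A.4. The fixed effect shapes past choices, and past choices shape present ties. Two agents of the same type have therefore behaved identically in the same past circumstances, which forces their current choice probabilities to agree. Latent homophily identifies the type that the agent would have had with the other lagged outcome.

The theorem applies to the outcome equation of Gueyap Kounga (2026), with covariates of the form used in that paper's simulations.

**Corollary 1 (Dynamic logit from one wave).** *Let*
$$
y_{it}=\mathbf 1\{X_{it}'\beta+\alpha y_{i,t-1}+\lambda(v_{it})+\mu_i\ge\epsilon_{it}\},\qquad X_{it}=\chi(v_{it},\mu_i,\xi_{it}),
$$
*with $\lambda$ and $\chi$ unknown. The pairs $(\xi_{it},\epsilon_{it})$ are i.i.d. and independent of $(\mu_i,u_i,x_{it})$, and $\epsilon_{it}$ is logistic and independent of $\xi_{it}$. Suppose that:*

- *$\Pr(y_{it}=1\mid v_{it}=v,y_{i,t-1}=y,\mu_i=\mu)$ is continuous in $v$ and strictly increasing in $\mu$;*
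- *for no $(v,\mu)$ is $\chi(v,\mu,\xi_{it})$ confined to a hyperplane;*
- *$J=\infty$, and Assumptions 1, 2 and 3(ii), overlap and latent homophily hold.*

*Then $(\beta,\alpha)$ is identified from $D$ and $(y_{i0},X_{i0})_{i\le n}$.*

## 5 Estimation

Split the agents into halves $A$ and $B$, taking $n=2N$ for simplicity. Let $\mathbf D=D/(Nq_n)$. For vectors indexed by either half, write $\langle w,w'\rangle=N^{-1}\sum_l w_lw_l'$, with norm $\|\cdot\|$. Each procedure below treats the agents in $B$ and is then repeated with the halves exchanged.

### 5.1 Recovering Past Outcomes

The general procedure has three positive tuning constants $\delta,\kappa,\tau$.

*Step 1: link probabilities.* Let $Q$ project onto the eigenvectors of $\mathbf D_{AA}$ whose eigenvalues are at least $\sqrt\nu$ in absolute value. Let $\tilde P$ be $NQ\mathbf D_{AA}$ with its entries clipped to $[0,1]$. For $i,j\in B$, compute
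$$
\Gamma_{ij}=\max_{l\in A}\Big|\sum_{m\in A}(\mathbf D_{im}-\mathbf D_{jm})\tilde P_{lm}\Big| .
$$
Let $\mathcal N_i$ contain the $\lceil N\sqrt\nu\rceil$ agents $j\in B$ with the smallest $\Gamma_{ij}$. Let $\hat P_{ij}$ be the average of $D/q_n$ over $\mathcal N_i\times\mathcal N_j$.

*Step 2: components.* Join $i$ and $j$ if $\max_{l\in B}|\hat P_{il}-\hat P_{jl}|\le\tau$. Call the connected components of this graph clusters. Let $\hat M_{ij}$ be the largest entry of $\hat P$ between the clusters of $i$ and $j$.

*Step 3: splits.* Retain the pair $(i,j)$ if, for all $l\in B$,
$$
|\hat M_{li}-\hat M_{lj}|\ge\delta\quad\text{and}\quad\min\{\hat M_{li},\hat M_{lj}\}\le\hat M_{ij}+\kappa. \tag{4}
$$
Each retained pair splits $B$ according to the sign of $\hat M_{li}-\hat M_{lj}$.

*Step 4: dates and labels.* Sort the distinct splits in increasing order of the largest entry of $\hat P$ across the split. The $k$th split defines $\hat z_{ik}$. Label its sides so that $\hat z_{ik}$ has positive sample covariance with $\hat z_{i,k-1}$, where $\hat z_{i0}=y_{i0}$.

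### 5.2 Additive Links

More lags can be recovered when, with $s_k=2z_k-1$,
$$
P(h,h')=\phi(\omega)'\Sigma\,\phi(\omega')+\gamma\sum_{k\ge1}\rho^ks_ks_k'. \tag{5}
$$
Here $\gamma>0$, $\rho\in(0,1)$, and $\phi$ is a finite vector of linearly independent continuous functions. All of these, and $\Sigma$, are unknown. This form arises in Example 2 when $f$ is additive in a finite-rank term in permanent traits and a term in behavior, and $g-f\equiv\rho$. Thus $\rho$ measures the persistence of ties.

Fix $\zeta\in(0,1)$, and set $T=\nu^{\zeta-1}$ and $\delta=\nu^{\zeta/2}$.

1. Using only $\mathbf D_{AA}$, choose a maximal set $\mathcal W\subset[-T,T]^A$ whose distinct elements satisfy $\|\mathbf D_{AA}(w-\tilde w)\|>\nu^{2\zeta/3}$.
2. Accept $w\in\mathcal W$ if every entry of $\mathbf D_{BA}w$ is within $\delta$ of $1$ or $-1$ and both signs occur. Record the vector of signs $\sigma$, identifying $\sigma$ with $-\sigma$.
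3. For each $\sigma$, choose $w'\in[-T,T]^B$ with $\|\mathbf D_{BB}w'-\sigma\|\le\delta$. Discard $\sigma$ if there is none, or if $\langle w',\sigma\rangle>T/\log^2n$.
4. Sort the remaining vectors in increasing order of $\langle w',\sigma\rangle$, and label them as in Section 5.1.

This procedure is not claimed to run in polynomial time.

### 5.3 Average State Dependence

Suppose $K$ lags have been recovered, and let $R=\lceil\log K\rceil$. Among dates $-K,\dots,-1$, take the first $R$ at which agent $i$'s recovered outcome is $y$, or all of them if there are fewer. Let $\hat p_i^y$ be the number of these dates followed by a one, divided by $R$. The estimator is
$$
\hat\Delta=\frac1n\sum_{i=1}^n(\hat p_i^1-\hat p_i^0).
$$

## 6 Asymptotic Properties

Throughout, $c$ and $C$ are positive constants that do not depend on $n$. Let $\psi(r)=\inf_hG\{\tilde h:d(h,\tilde h)\le r\}$. Compactness and full support give $\psi(r)>0$ for every $r>0$.

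### 6.1 Exact Recovery

**Assumption 4 (Regularity).** $J=\infty$, and the covariances in Assumption 2(iii) are bounded away from zero. For some $0<\underline\rho\le\bar\rho<1$, all $k$ and all $r\le1$,
$$
m_k\ge c\underline\rho^k,\qquad \bar P_{k+1}-\bar P_k\ge c\underline\rho^k,\qquad t_k\le C\bar\rho^k,\qquad\psi(r)\ge cr^C .
$$

The first three inequalities always hold in Example 2. The fourth holds there if $V$ is a point, $u_i\in[0,1]$ has a density bounded below, $f$ and $g$ are Lipschitz, and choice probabilities are bounded away from zero and one. A ball of radius $r$ then contains all histories that match $u$ to within $cr$ and match the first $O(1+\log(1/r))$ lags.

**Theorem 3 (Exact recovery).** *Suppose Assumptions 1 and 2 hold, and use the procedure of Section 5.1.*

*(a) Fix a lag $K$. Let $\delta$ be small enough, $\kappa$ small enough given $\delta$, and $\tau$ small enough given both. Then*
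$$
\Pr\big(\hat z_{ik}=y_{i,-k}\text{ for all }i\le n\text{ and }k\le K\big)\to1 .
$$

*(b) Under Assumption 4, the same holds with $K=\lfloor c\log(1/\nu)\rfloor$ for some $c>0$, when $\delta,\kappa,\tau$ are suitable powers of $\nu$.*

The admissible tuning constants depend on the structure and are given in Appendix A.3. Part (a) has content even without persistent ties. In Example 1, under Assumptions 1 and 2, the first observed network supplies every agent's unobserved initial outcome. The estimator of Gueyap Kounga (2026) can then be computed from three survey waves. With probability approaching one, it equals the version that observes the initial outcome.

### 6.2 Rates for Average State Dependence

**Assumption 5 (Heterogeneous Markov chains).** Given $(\omega_i,p_i^0,p_i^1)$, the outcomes form a stationary Markov chain with $\Pr(y_{it}=1\mid y_{i,t-1}=y)=p_i^y\in[\underline p,1-\underline p]$, where $\underline p>0$.

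The distribution of $(p_i^0,p_i^1)$ and its dependence on $\omega_i$ are left unspecified.

**Theorem 4 (Rates).** *Suppose Assumptions 1, 2 and 5 hold.*

*(a) Under Assumption 4, with the lags recovered in Theorem 3(b), $\hat\Delta-\Delta=O_p(n^{-1/2}+\nu^c)$ for some $c>0$.*

*For the remaining parts, let $P$ have the form (5), and let $nq_n\asymp n^a$ with $a\in(0,1]$.*

*(b) Suppose $\rho>(1-\underline p)^a$. With the lags recovered in Section 5.2 and $\zeta$ small enough,*
$$
\sqrt n(\hat\Delta-\Delta)=\frac1{\sqrt n}\sum_{i=1}^n(\Delta_i-\Delta)+o_p(1)\ \xrightarrow{d}\ \mathcal N\big(0,\operatorname{Var}(\Delta_i)\big).
$$

*(c) Suppose $O_i=y_{i0}$, $\underline p<1/3$ and $0<P<1$. Set*
$$
\Lambda=\frac{2\exp(1)}{1-3\underline p},\qquad\vartheta=\frac{(1+a)\log\Lambda}{2\log(1/\rho)} .
$$
*For all large $n$ and every estimator $\tilde\Delta$, some admissible distribution of $(p_i^0,p_i^1)$ gives*
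$$
\Pr(|\tilde\Delta-\Delta|\ge cn^{-\vartheta})\ge1/3 .
$$
*In particular, no estimator is uniformly root-$n$ consistent if $\rho<\Lambda^{-(1+a)}$.*

In a dense network, the condition in (b) says that $\rho$ exceeds the upper bound on any agent's probability of repeating her last outcome. The thresholds in (b) and (c) do not coincide, and the exact boundary is not determined here.

## 7 Conclusion

When agents select friends on behavior and ties persist, one network contains a record of past behavior. Under ordinal restrictions on links, a connected latent space, full support and positive raw persistence, that record can be recovered without knowing the link rule. With unbounded memory, recurrence, overlap and latent homophily, it identifies the distribution of state dependence in the presence of fixed effects, a moving confounder and feedback.

Three questions remain: the exact minimax rate, a rate of estimation with a time-varying confounder, and recovery when outcomes respond to realized friendships.

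## A Appendix

"With high probability" means with probability approaching one. Let $\mathbf P$ be the matrix with entries $P(h_i,h_j)/N$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) concerns independent centered symmetric $n\times n$ matrices $Z_l$ of norm at most one. It states that
$$
\Pr\Big(\Big\|\sum_l Z_l\Big\|_{\rm op}\ge x\Big)\le2n\exp\Big\{-\frac{x^2/2}{\|\sum_l\mathbb EZ_l^2\|_{\rm op}+x/3}\Big\}.
$$
Apply it to the dyads given the histories, where the variance term is at most $nq_n$. The diagonal of $\mathbf P$ contributes at most $1/N$. Hence, with high probability,
$$
\|\mathbf D-\mathbf P\|_{\rm op}\le C\nu. \tag{6}
$$

### A.1 Verification of Example 2

Let $\mathcal A_t(x)=(1-x)f(S_t,S_t')+xg(S_t,S_t')$. These maps of $[0,1]$ have slopes in some interval $[\underline\rho,\bar\rho]\subset(0,1)$. Therefore
$$
P=\lim_{L\to\infty}\mathcal A_0\circ\dots\circ\mathcal A_{-L}(0)
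$$
exists uniformly and is continuous, and $t_k\le\bar\rho^k$. Agreement at lag $k$ raises $\mathcal A_{1-k}(x)$ by at least a constant, uniformly in $x$. This gives Assumption 2(i) with $m_k\ge c\underline\rho^k$.

Fix $(u,u')$. Let $\mathcal A^*$ be the pointwise maximum of these maps over all pairs of states, and $\mathcal A^\circ$ the maximum over pairs whose lagged outcomes disagree. The difference quotients of $\mathcal A^*$ lie in $[\underline\rho,\bar\rho]$. Its fixed point $x^*$ satisfies $\mathcal A^\circ(x^*)\le x^*-c$.

The largest value of $P$ with disagreement at lag $k$ is $x_k=(\mathcal A^*)^{k-1}(\mathcal A^\circ(x^*))$. Hence $x_{k+1}-x_k\ge c(1-\bar\rho)\underline\rho^{k-1}$. Maximizing over $(u,u')$ preserves this inequality, which gives Assumption 2(ii). ∎

### A.2 Uniform Estimation of Link Probabilities

**Lemma 1.** *Under Assumption 1, there is a deterministic sequence $\eta\to0$ such that, with high probability,*
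$$
\max_{i,j\in B}|\hat P_{ij}-P(h_i,h_j)|\le\eta\quad\text{and}\quad\max_{h\in H}\min_{i\in B}d(h,h_i)\le\eta .
$$
*If $\psi(r)\ge cr^C$, then $\eta$ can be taken to be a positive power of $\nu$.*

*Proof.* Choose successively $r_1,r_2,r_3\to0$, slowly enough that
$$
\nu\le r_1^2\psi(r_1),\qquad r_1^2+\sqrt\nu=o\big(r_2^2\psi(r_2)\big),\qquad r_2=o\big(r_3^2\psi(r_3)\big).
$$
If $\psi(r)\ge cr^C$, all three can be powers of $\nu$.

*Sample coverage.* A maximal set of histories at mutual distances above $2r$ has at most $1/\psi(r)$ elements, and every history is within $2r$ of it. For $r\in\{r_2,r_3\}$ we have $\psi(r)\ge\sqrt\nu\ge n^{-1/4}$ eventually. Chernoff's inequality and a union bound over this set show that, with high probability,
$$
\text{every ball of radius }3r\text{ contains a fraction at least }\psi(r)/2\text{ of each half.} \tag{7}
$$

*The preliminary estimate.* In this paragraph, matrices are restricted to $A\times A$. Since $\|\mathbf P\|_F\le1$, Weyl's inequality and (6) give $\operatorname{rank}Q\le4/\nu$. Thus $\|Q(\mathbf D-\mathbf P)\|_F^2\le C\nu$. Also $\|(I-Q)\mathbf P\|_{\rm op}\le2\sqrt\nu$.

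Replacing each row's history by the nearest point of the separated set shows that $\mathbf P$ is within Frobenius distance $2r_1$ of a matrix of rank at most $1/\psi(r_1)$. Bounding the first $1/\psi(r_1)$ singular values and the rest separately gives
$$
\|(I-Q)\mathbf P\|_F^2\le4\nu/\psi(r_1)+4r_1^2 .
$$
The mean squared entrywise error of $\tilde P$ is therefore at most $Cr_1^2$.

Write $P_i$ for the vector $(P(h_i,h_m))_{m\in A}$. The fraction of $l\in A$ with $\|\tilde P_l-P_l\|>r_2$ is $o(\psi(r_2))$. By (7), for each $i\in B$ some $l\in A$ satisfies $\|\tilde P_l-P_i\|\le4r_2$.

*Neighborhoods.* Given the histories, $D_{BA}$ is independent of $\tilde P$. By Bernstein's inequality, with high probability $\sum_m\mathbf D_{im}\tilde P_{lm}$ is within $C\nu$ of $\langle P_i,\tilde P_l\rangle$ for all $i\in B$ and $l\in A$. Hence $\Gamma_{ij}\le d(h_i,h_j)+C\nu$, and
$$
\|P_i-P_j\|^2=\langle P_i-P_j,P_i\rangle-\langle P_i-P_j,P_j\rangle\le2\Gamma_{ij}+8r_2+C\nu .
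$$
By (7), more than $|\mathcal N_i|$ agents of $B$ lie within $3r_2$ of $h_i$. Every $j\in\mathcal N_i$ thus has $\Gamma_{ij}\le Cr_2$, and so $\|P_i-P_j\|^2\le Cr_2$.

Suppose such a $j$ had $d(h_i,h_j)\ge12r_3$. By symmetry of $P$, the two types would differ by at least $6r_3$ on some ball of radius $3r_3$. Then (7) would give $\|P_i-P_j\|^2\ge18r_3^2\psi(r_3)$, a contradiction.

Finally, by (6), the averages of $D/q_n$ and of $P$ over $\mathcal N_i\times\mathcal N_j$ differ by at most $CN\nu/|\mathcal N_i|\le C\sqrt\nu$. Take $\eta=24r_3+C\sqrt\nu$. The second claim follows from (7). ∎

### A.3 Proof of Theorem 3

Choose $\delta$, a lag $L'\ge K$, $\kappa$, a lag $L\ge L'$ and $\tau$, in this order, so that
$$
\delta\le\frac{m_K}2,\quad t_{L'}\le\frac\delta2,\quad\kappa\le\min\Big\{\frac\delta4,\frac{m_{L'}}3\Big\},\quad t_L\le\frac\kappa{16},\quad\tau\le\frac{m_L}2 .
$$
Work on the event of Lemma 1. Take $n$ so large that $\eta\le\min\{\tau/7,\kappa/12\}$ and $4\eta<\bar P_{k+1}-\bar P_k$ for all $k\le K$ with $k<J$.

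*Step 1: clusters.* The distance used to form clusters is within $4\eta$ of $d(h_i,h_j)$. Joined agents thus have $d\le\tau+4\eta<m_L$. By (2), all members of a cluster share their first $L$ lags.

Conversely, $\Omega\times\{z_i\}$ is connected, so each of its points is reached from $h_i$ by a finite chain with steps of length at most $\eta$. Replace each point of the chain by an agent within distance $\eta$. Consecutive agents are within $3\eta$ of each other and are joined. The cluster of $i$ therefore contains an agent within $\eta$ of every point of $\Omega\times\{z_i\}$.

These two facts give $-3\eta\le\hat M_{ij}-M(z_i,z_j)\le2t_L+\eta$. Hence, whenever $z$ and $z'$ agree with $z_i$ and $z_j$ on the first $L$ lags,
$$
|\hat M_{ij}-M(z,z')|\le4t_L+3\eta\le\kappa/2. \tag{8}
$$
Since $\eta<m_L$, every pattern of the first $L$ lags occurs in $B$.

*Step 2: every retained pair gives a true split.* Let $(i,j)$ satisfy (4). If $z_i$ and $z_j$ differed at two lags up to $L'$, then (3) and (8) would give an agent $l$ with
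$$
\min\{\hat M_{li},\hat M_{lj}\}\ge\hat M_{ij}+m_{L'}-\kappa>\hat M_{ij}+\kappa .
$$
If they differed at none, then $|\hat M_{li}-\hat M_{lj}|\le t_{L'}+\kappa<\delta$. So they differ at exactly one lag $k\le L'$.

Let $z'$ be $z_i$ with lag $k$ reversed. Then $\hat M_{li}-\hat M_{lj}$ is within $t_{L'}+\kappa<\delta$ of $M(z_l,z_i)-M(z_l,z')$. By (4), the two have the same sign. By Theorem 1(b), the pair splits $B$ exactly according to $z_{lk}$.

*Step 3: every lag $k\le K$ is found.* Take $z$ and $z'$ that differ only at $k$, and agents $i$ and $j$ that match them on the first $L$ lags. By (8), $|\hat M_{li}-\hat M_{lj}|\ge m_K-\kappa\ge\delta$ for all $l$. The second inequality in (4) follows from Theorem 1(b) and (8).

*Step 4: dates and labels.* The largest entry of $\hat P$ across the split of lag $k$ lies in $[\bar P_k-3\eta,\bar P_k+\eta]$. Lags $1,\dots,K$ therefore come first, in the right order. By Hoeffding's inequality, the sample covariances of successive true outcomes are positive with high probability. The labels are then correct by induction. This proves (a).

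*Step 5: growing depth.* Let $\theta=\log\underline\rho/\log\bar\rho\ge1$. Under Assumption 4, for small $x$ some lag $\ell$ has $t_\ell\le x$ and $m_\ell\ge cx^\theta$. The requirements $L\ge L'\ge K$ are automatic, because $t_\ell\ge m_{\ell+1}$. We may thus take $\kappa=\delta^{\theta+1}$ and $\tau=\kappa^{\theta+1}$ for small $\delta$.

By Lemma 1, $\eta\le\nu^{c_1}$ for some $c_1>0$. Set $\delta=\nu^{c_2}$ with $c_2(\theta+1)^2<c_1$. Set $K=\lfloor c_3\log(1/\nu)\rfloor$ with $c_3\log(1/\underline\rho)<c_2$. All the required inequalities hold for large $n$, and a union bound covers the $O(\log n)$ covariances. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

*Part (a).* Drop the index $i$. For an open set $E$ of values of $x_t$, define
$$
N_K=\sum_{t=-K}^{-1}\mathbf 1\{x_t\in E\},\qquad S_K=\sum_{t=-K}^{-1}\mathbf 1\{x_t\in E\}\{y_t-p(x_t)\}.
$$
The $\sigma$-fields generated by $(p,u,x_t)$ increase with $t$. By Assumption 3(i), the terms of $S_K$ at successive visits to $E$, continued by zeros, are martingale differences bounded by one. Azuma's inequality gives, for every $K$, $m$ and $b>0$,
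$$
\Pr(|S_K|>bN_K,\ N_K\ge m)\le\sum_{j\ge m}2\exp(-jb^2/2).
$$
So $S_K/N_K\to0$ in probability on the event $\{N_K\to\infty\}$.

Cover the compact space of values of $x_t$ by finitely many open sets of diameter at most $r$, and select the first that contains $x_0$. Let $\Psi_{r,K}$ be the average of $y_t$ over the dates $-K\le t\le-1$ at which $x_t$ lies in that set, or zero if there are none. It is a function of $x_0$.

By recurrence and continuity of $p$, the average $\Psi_{r,K}$ converges in probability to $p(x_0)$ as $K\to\infty$ and then $r\to0$. Thus $p(x_0)$ is almost surely a measurable function of $x_0$. By Theorem 1(a) and Assumption 3(iii), $x_0$ is a function of the type, and this function is continuous by compactness. Since $\Pr(y_0=1\mid p,h)=p(x_0)$, part (a) follows.

*Recovery of $e$.* Consider the infinite array consisting of all $P(h_i,h_j)$ and all $(O_i,z_i)$. Its law is identified, by Lemma 1, Theorem 3(a) and the argument for Theorem 1(c). It suffices to express each target as a limit in probability of functions of this array that do not depend on the structure.

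The histories are almost surely dense in $H$, so $d(h_i,h_j)=\sup_l|P(h_i,h_l)-P(h_j,h_l)|$. Assign each history to the nearest of agents $2,\dots,L+1$, breaking ties by index. Let $e_L(h)$ be the limiting frequency of $y_{j0}=1$ among the agents $j$ in the cell of $h$.

Given those $L$ agents, $e_L$ is the conditional mean of $e$ on cells whose diameters tend to zero. Approximating $e$ in $L^1(G)$ by continuous functions of the type shows that $e_L\to e$ in $L^1(G)$. In particular, $e_L(h_1)\to e(h_1)$ in probability.

*Part (c).* By part (a) and independence, $\mathbb E[Y_i(1)y_{i0}/e(h_i)]=\mathbb EY_i(1)$, and similarly for $Y_i(0)$. The joint law of $(O_1,e(h_1))$ has just been shown to be identified.

*Part (b).* By overlap, the law of $(p_i,h_i^y)$ is absolutely continuous with respect to that of $(p_i,h_i)$. The identity in (a) therefore gives $p_i^y=e(h_i^y)$ almost surely, for any version of $e$.

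If $V$ is a point, then $e(h)=\Pr(y_{i0}=1\mid z_i=z)$, and Theorem 1(c) completes the proof.

Under latent homophily, consider the agents whose first $\ell$ lags match those of $h_1^y$. Let $j_\ell$ be the first of them for which $P(h_1,h_{j_\ell})$ is within $1/\ell$ of its supremum over these agents. Every limit point of $h_{j_\ell}$ maximizes $P(h_1,\cdot)$ among histories with the outcomes of $h_1^y$. Hence $h_{j_\ell}\to h_1^y$.

The array thus determines every distance $d(h_1^y,h_l)$, and so it determines $e_L(h_1^y)$. By absolute continuity, $e_L(h_1^y)\to e(h_1^y)=p_1^y$ in probability. ∎

*Corollary 1.* Let $p_i(x_{it})$ be the choice probability given $(v_{it},y_{i,t-1},\mu_i)$. The proofs of (a) and (b) use Assumption 3(i) only through the identity $\Pr(y_{it}=1\mid p_i,u_i,x_{it})=p_i(x_{it})$, which holds here.

By (a) and strict monotonicity, $\mu_i=\mu(h_i)$ for a measurable function of the type. By overlap, $\mu(h_i^0)=\mu(h_i^1)=\mu_i$ almost surely. Given the type, $y_{i0}$ therefore follows a logit in $X_{i0}$ with slope $\beta$ and intercept $\alpha z_1+\lambda(v_0)+\mu(h)$.

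Cell averages of a countable determining class of functions recover the conditional laws of $(y_{i0},X_{i0})$ at the types of $h_1^0$ and $h_1^1$. The covariates are not confined to a hyperplane, so these laws determine $\beta$ and the two intercepts. The intercepts differ by $\alpha$. ∎

### A.5 Recovery with Additive Links

**Lemma 2.** *Suppose Assumptions 1, 2 and 5 hold, $P$ has the form (5), and $nq_n\asymp n^a$. With high probability, the procedure of Section 5.2 returns exactly the lags $1,\dots,\hat K$. The number $\hat K$ takes one of two deterministic values, each equal to*
$$
(1-\zeta+o(1))\,\frac{a\log n}{2\log(1/\rho)} .
$$

*Proof.* Choose $\bar K=O(\log n)$ with $\rho^{\bar K}\le n^{-2}$. Let $\mathcal F$ be the space of functions
$$
F(h)=\theta'\phi(\omega)+\sum_{k\le\bar K}b_ks_k .
$$
All statements about the sample hold with high probability. Powers of $\log n$ are negligible against powers of $\nu$.

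*Step 1: norms.* Given $(\omega_i,p_i^0,p_i^1)$, the variables $s_{ik}$ have variance at least $4\underline p(1-\underline p)$ and correlations $\Delta_i^{|k-l|}$. The eigenvalues of this correlation matrix are at least $(1-|\Delta_i|)/(1+|\Delta_i|)\ge\underline p/(1-\underline p)$. Hence $\mathbb EF^2\ge4\underline p^2\sum_kb_k^2$.

Linear independence of $\phi$ and full support then give $|\theta|^2\le C\bar K\,\mathbb EF^2$. The population Gram matrix thus has smallest eigenvalue at least $c/\bar K$. Its entries are estimated on either half with uniform error $O(\sqrt{\log n/n})$. Consequently, on either half and for all $F\in\mathcal F$,
$$
\Big(\sum_kb_k^2\Big)^{1/2}\le C\|F\|,\qquad\sup_H|F|\le C\sqrt{\bar K}\,\|F\|. \tag{9}
$$

*Step 2: noise.* For $w\in[-T,T]^A$, let $F_w\in\mathcal F$ be $N^{-1}\sum_{m\in A}P(\cdot,h_m)w_m$ with the lags beyond $\bar K$ removed. The removal changes it by $O(1/n)$. Its coefficients are $b_k=\gamma\rho^k\langle s_k,w\rangle$. By (6),
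$$
\|\mathbf D_{AA}w-F_w\|\le C\nu^\zeta. \tag{10}
$$
The functions $F_w$, $w\in\mathcal W$, are therefore $\nu^{2\zeta/3}/2$-separated in a ball of radius $T+1$ and dimension $O(\log n)$. Hence $\log|\mathcal W|\le C\log^2n$.

Given the histories, $\mathcal W$ is independent of $D_{BA}$. Bernstein's inequality and a union bound give
$$
\max_{w\in\mathcal W}\max_{i\in B}|(\mathbf D_{BA}w)_i-F_w(h_i)|\le CT\nu\sqrt{\log n}=o(\delta). \tag{11}
$$

*Step 3: the required lags are found.* Suppose $1/(\gamma\rho^k)\le2T/\log^2n$. Regress $s_k$ on the other generators of $\mathcal F$ within $A$. Let $w^*$ be the residual, scaled so that $\langle s_k,w^*\rangle=1/(\gamma\rho^k)$. Then $F_{w^*}=s_k$.

By (9), the unscaled residual has norm at least $c$. The entries of $w^*$ are thus at most $C\sqrt{\bar K}/(\gamma\rho^k)\le T$ in absolute value. By maximality, some $w\in\mathcal W$ has $\|\mathbf D_{AA}(w-w^*)\|\le\nu^{2\zeta/3}$. Then (9) and (10) give $\sup_H|F_w-s_k|=o(\delta)$. By (11), $w$ is accepted and yields $s_k$ on $B$. The same residual construction within $B$ shows that a vector $w'$ exists.

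*Step 4: nothing else is found.* Let $w$ be accepted, and write $F=F_w$. Call $h$ good if $F(h)$ is within $2\delta$ of $\pm1$. By (11), all agents in $B$ are good.

As $F$ ranges over $\mathcal F$, the sets of good histories form a class of VC dimension $O(\log n)$. By the Vapnik–Chervonenkis inequality, the good set has probability at least $1-n^{-1/3}$. Reversing one outcome alters at most two transitions, so it changes probabilities by a factor of at most $\underline p^{-2}$. With $G$-probability $1-o(1)$, a history and all its single and double reversals at lags up to $\bar K$ are therefore good.

Take one such history $h$. Single reversals show that each $|b_k|$ is within $2\delta$ of $0$ or $1$. If both $|b_k|$ and $|b_l|$ were near one, reversing both lags would give a value near $-3F(h)$, which is not good. So at most one coefficient is near $\pm1$, and the others sum in absolute value to at most $2\bar K\delta=o(1)$.

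If $|b_k|$ is near one, averaging $F(h)$ and $F(h^{(k)})$ shows that $\theta'\phi=o(1)$ with $G$-probability $1-o(1)$. If no coefficient is near one, then $|\theta'\phi|=1+o(1)$ with $G$-probability $1-o(1)$.

Consider any sequence of vectors $\theta$ with either property. It is bounded. Otherwise a limit of $\theta/|\theta|$ would annihilate $\phi$ on $\Omega$, contradicting linear independence. In the first case, every limit point is zero. In the second, every limit point has $|\theta'\phi|=1$ on $\Omega$, so $\theta'\phi$ is constant by connectedness.

Thus, uniformly on $H$, either $F=\pm s_k+o(1)$ or $F=\pm1+o(1)$. The second case is excluded because both signs occur on $B$. Hence $\sigma=\pm s_k$ exactly.

*Step 5: order.* If $\sigma=\pm s_k$ and $\|\mathbf D_{BB}w'-\sigma\|\le\delta$, then (9) and the analogue of (10) on $B$ give
$$
\langle w',\sigma\rangle=\frac{1+O(\delta)}{\gamma\rho^k}.
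$$
The sorting is therefore correct. With Step 3, the lags that remain form an initial segment. At most one lag is close enough to the cutoff $T/\log^2n$ for its status to be random, and solving $\rho^{-k}\asymp T/\log^2n$ gives $\hat K$. The labels are correct as in Appendix A.3. ∎

### A.6 Proof of Theorem 4

*Parts (a) and (b).* On the event of exact recovery, the estimator uses the true outcomes. Fix a deterministic $K\to\infty$, and continue each chain beyond date $0$. Let $\Delta_i^*$ be the analogue of $\hat p_i^1-\hat p_i^0$ that uses the first $R$ visits to each state from date $-K$ onward, however long they take. By the strong Markov property, it has conditional mean $\Delta_i$ and conditional variance at most $1/R$.

The two versions differ only if some state is visited fewer than $R$ times in $K$ dates. Each state has conditional probability at least $\underline p$ at each date, so this event has probability at most $2K^R(1-\underline p)^{K-R}$. Therefore
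$$
\hat\Delta-\frac1n\sum_i\Delta_i=O_p\Big((nR)^{-1/2}+(1-\underline p)^{K(1-o(1))}\Big).
$$
Part (a) follows from Theorem 3(b).

For (b), choose $\zeta$ with $\rho>(1-\underline p)^{a(1-\zeta)}$. Apply the bound on each half to both values of $\hat K$ in Lemma 2. Both terms are $o(n^{-1/2})$, and the central limit theorem for the $\Delta_i$ gives the limit.

*Part (c).* Let the switching probabilities $(\theta_0,\theta_1)=(p^0,1-p^1)$ lie in $[\underline p,1/3]^2$ and be independent of $\omega$. Then $\Delta_i=1-\theta_0-\theta_1\ge1/3$, so every such distribution is admissible.

Fix $L\ge2$, and let $\pi(\theta_0,\theta_1)$ be the stationary probability of a given path of $L$ consecutive outcomes. The product $(\theta_0+\theta_1)\pi$ is a polynomial of degree at most $L$ in $\theta_1$. So is $(\theta_0+\theta_1)(1-\theta_0-\theta_1)$. At $\theta_1=0$, the stationary chain is always in state one, so $\pi(\theta_0,0)$ does not depend on $\theta_0$.

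Let $r_j=\underline p+j(1/3-\underline p)/L$ for $j=0,\dots,L$. Let $\ell_j$ be the Lagrange weights that evaluate a polynomial of degree at most $L$ at zero from its values at these points. Then
$$
\sum_j|\ell_j|\le\sum_j\frac{\{L/(1-3\underline p)\}^L}{j!\,(L-j)!}\le\Lambda^L .
$$
Let $\mathcal M_\theta$ be the signed measure with mass $\ell_j(\theta+r_j)/\theta$ at each point $(\theta,r_j)$. It integrates each path probability to $\pi(\theta,0)$, and it integrates $1-\theta_0-\theta_1$ to $1-\theta$.

The difference $\mathcal M_{\underline p}-\mathcal M_{1/3}$ therefore annihilates every path probability and has total mass zero. It integrates $1-\theta_0-\theta_1$ to $1/3-\underline p$, and its total variation is at most $C\Lambda^L$. Normalize its positive and negative parts. This gives two admissible distributions with the same law of $(y_{i,1-L},\dots,y_{i0})$ and with values of $\Delta$ at least $c\Lambda^{-L}$ apart.

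If the lags $k\ge L$ are removed from (5), these two distributions generate the same law of the data. Since $P$ is bounded away from zero and one, the Kullback–Leibler divergence caused by the removal is at most $Cn^2q_n\rho^{2L}$. Take
$$
L=\Big\lceil\frac{(1+a)\log n}{2\log(1/\rho)}\Big\rceil+L_0
$$
with $L_0$ a large constant. By Pinsker's inequality, the two actual laws of the data are within total variation distance $1/4$. Their values of $\Delta$ differ by at least $cn^{-\vartheta}$. Under one of them, any estimator errs by at least half this amount with probability at least $3/8$. ∎
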